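\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=2.8cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand\keywords[1]{\textbf{Keywords}: #1}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\dphi}{\partial_\varphi}

\title{Neural Residual Iteration Can Have No Accurate Stationary Point\\ at Any Width or Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
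Neural residual iteration (NeRI) trains a network for a possibly nonsymmetric elliptic equation directly from the weak residual. Its stationary points solve a Galerkin equation on the network manifold. We show that, once the first layer is trained, this equation may have no accurate solution, however large the network is. Consider $-\Delta u+\beta(x_1\partial_2-x_2\partial_1)u=1$ on the unit disc, with a penalized Dirichlet condition and any $\beta\ne0$. For every feedforward or residual network with tanh, logistic, softplus or SiLU units, every stationary point represents a constant function, with or without weight decay. Hence gradient descent, momentum and Adam, run with exact residuals and nonsummable step sizes, can converge only to constants. The obstruction extends to rotation-invariant nonlinear problems and obstacle problems. It also occurs without symmetry: for a bias-free two-layer network with activation $|z|^3$ on the circle, we find an open set of convection--diffusion problems on which the stationary errors are bounded below uniformly in the width. Finally, we give one Markov reward process on which on-policy temporal-difference learning has only constant fixed points, for all the networks of the first result and for all ReLU networks with a trained first layer. These results concern stationary points and convergence. A trajectory that never converges can still stay accurate, and we prove that this happens.
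\end{abstract}

\keywords{neural residual iteration, Galerkin method, C\'ea's lemma, nonsymmetric elliptic problems, temporal-difference learning}

\section{Introduction}

The Galerkin method for elliptic problems does not depend on an energy. If the operator is strongly monotone and Lipschitz continuous, the Galerkin equation has exactly one solution in every finite-dimensional trial space. By C\'ea's lemma, the error of this solution is within a fixed factor of the best approximation error \cite{zeidler}. Convection terms and other nonsymmetric contributions affect that factor, but they do not prevent convergence under refinement.

Neural solvers replace the trial space by a nonlinear family of functions. Physics-informed networks \cite{raissi} and the deep Ritz method \cite{eyu} minimize a loss over this family, and minimization provides a substitute for C\'ea's lemma \cite{muller}. A minimizer may fail to exist because the parameters escape to infinity \cite{petersen,zuazua,fernandez}, but any amount of weight decay restores it.

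For operators without a potential, Hinterm\"uller and Ning \cite{neri} recently introduced \emph{neural residual iteration} (NeRI). It moves the parameters along the weak residual, tested against the parameter derivatives of the network. The iteration is at rest exactly when the residual is orthogonal to the tangent space of the network. The same type of condition describes the fixed points of related residual-driven solvers \cite{peng,cohen} and of the iterative deep Ritz method \cite{idrm}, the steady states of neural Galerkin schemes \cite{bruna}, and the fixed points of temporal-difference (TD) learning \cite{tsitsiklis}. In \cite{neri}, convergence to a quasi-optimal Galerkin solution is proved for a frozen tangent kernel, and wide networks are shown to follow the frozen flow on finite time intervals. Other analyses also work near a linearized model or at infinite width \cite{cohen,cai,settai}. Finite networks beyond the lazy regime, other optimizers, and the stationary points of the hard-constrained iteration for variational inequalities are left open in \cite{neri}. One question comes before all three: does the equation that the iteration tries to solve have a good solution?

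The negative results known to us concern particular approximators. Tsitsiklis and Van Roy \cite{tsitsiklis} designed a one-parameter family on which TD learning diverges; see also \cite{brandfonbrener}. De Farias and Van Roy \cite{defarias} showed that fixed points can be lost when policy improvement is included. The closest precedent is due to Canc\`es, Ehrlacher and Leli\`evre \cite{cances}, who gave nonsymmetric problems whose Galerkin conditions over rank-one tensors admit only the zero solution. These examples leave room for the expectation that a sufficiently large standard network has an accurate stationary point.

In this work, we show that this expectation is false. In each of the following results, the problem is fixed first and the size of the network is arbitrary.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Add a circulating drift of one orientation, however weak, to a rotation-invariant variational problem in the plane. For tanh-type networks of any width and depth with a trained first layer, the network is constant at every stationary point (Theorem~\ref{thm:main}). This holds with penalized or hard constraints, and with weight decay. The usual optimizers, with nonsummable step sizes, can therefore converge only to such constants (Theorem~\ref{thm:training}).
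\item For a bias-free two-layer network with activation $|z|^3$ on the circle, no symmetry of the data is needed. If the drift has nonzero circulation and the solution satisfies an open sign condition, all stationary points at all widths stay a fixed distance from the solution (Theorem~\ref{thm:open}).
\item For one uniformly ergodic Markov reward process, on-policy TD learning has only constant fixed points for the networks in (i) and for all ReLU networks with a trained first layer. For accurate ReLU networks we also bound the size of the mean update from below (Theorem~\ref{thm:td}).
\end{enumerate}
Thus no C\'ea lemma holds for these neural Galerkin equations, even in the weak form that some stationary points become accurate as the network grows. We do not claim that the error along a trajectory must become large. Proposition~\ref{prop:rotating} gives an open set of trajectories that remain accurate and never converge.

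The mechanism is that rotating the input of a network is the same as changing its first layer. The angular derivative of the network is therefore one of the test functions, and testing with it forces exact rotational invariance. We prove that a nonconstant finite network of the above types cannot have this invariance. Testing an equation with the generator of a symmetry is the idea behind the obstructions of Pohozaev \cite{pohozaev} and Kazdan and Warner \cite{kazdan}. Parameter symmetries have been used to derive conservation laws for gradient training \cite{kunin}, and drift along group orbits is familiar in equivariant dynamics \cite{krupa}. For (ii), we combine a positive commutator estimate in the spirit of Mourre \cite{mourre} with a duality argument in the spirit of Schatz \cite{schatz}.

The rest of the paper proceeds as follows. Section~\ref{sec:setting} defines the neural Galerkin equation and the network class. Section~\ref{sec:nonexistence} proves the main theorem, and Section~\ref{sec:training} derives its consequences for training. Sections~\ref{sec:open} and~\ref{sec:td} treat problems without symmetry and TD learning. Section~\ref{sec:conclusion} concludes.

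\section{Problem setting and the neural Galerkin equation}
\label{sec:setting}

Let $V$ be a real Hilbert space with duality pairing $\langle\cdot,\cdot\rangle$, let $\cA:V\to V^*$, and let $f\in V^*$. The standing hypothesis of \cite{neri} is the following.

\begin{assumption}\label{ass:monotone}
There are $L,\gamma>0$ such that, for all $u,v\in V$,
\[
\|\cA(u)-\cA(v)\|_{V^*}\le L\|u-v\|_V,\qquad
\langle\cA(u)-\cA(v),u-v\rangle\ge\gamma\|u-v\|_V^2 .
\]
\end{assumption}

The equation $\cA(u)=f$ then has a unique solution $u^*$. Given a parameterization $\theta\mapsto u_\theta\in V$ and a weight-decay coefficient $\lambda\ge0$, set
\begin{equation}\label{eq:F}
F_\lambda(\theta):=(D_\theta u_\theta)^*\bigl(\cA(u_\theta)-f\bigr)+\lambda\theta .
\end{equation}
NeRI is the iteration $\theta_{k+1}=\theta_k-\eta_kF_0(\theta_k)$. We call the zeros of $F_\lambda$ \emph{stationary points}. For $\lambda=0$, they are the solutions of the \emph{neural Galerkin equation}
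\begin{equation}\label{eq:galerkin}
\langle\cA(u_\theta)-f,v\rangle=0\qquad\text{for all }v\in\operatorname{Ran}D_\theta u_\theta .
\end{equation}

Accurate stationary points exist in two familiar situations. If $u_\theta$ is affine in $\theta$, then \eqref{eq:galerkin} is the classical Galerkin equation, and its solution is quasi-optimal with constant $L/\gamma$. If instead $\cA-f=DE$ for an energy $E$ and $\lambda>0$, then $E(u_\theta)+\frac\lambda2|\theta|^2$ has a minimizer $\bar\theta$. It is stationary, and $\frac\gamma2\|u-u^*\|_V^2\le E(u)-E(u^*)\le\frac L2\|u-u^*\|_V^2$ gives
\begin{equation}\label{eq:cea}
\gamma\|u_{\bar\theta}-u^*\|_V^2\le\inf_\theta\bigl(L\|u_\theta-u^*\|_V^2+\lambda|\theta|^2\bigr).
\end{equation}
We are concerned with the remaining case, where the features are trained and no energy exists.

\begin{definition}\label{def:class}
Let $\mathfrak N$ be the smallest vector space of functions $\R^d\to\R$ that contains the affine functions and has the following two properties.
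\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\cN\in\mathfrak N$, then $\sigma\circ\cN\in\mathfrak N$, where $\sigma(z)$ is any of $\tanh z$, $1/(1+e^{-z})$, $\log(1+e^z)$ and $z/(1+e^{-z})$.
\item If $\cN_1,\dots,\cN_n\in\mathfrak N$ are bounded and $\Psi:\R^n\to\R$ is real analytic, then $\Psi(\cN_1,\dots,\cN_n)\in\mathfrak N$.
\end{enumerate}
A \emph{sine network} is a function $\Psi(\sin(Wx+b))$, where $\Psi$ is real analytic and the sine acts componentwise.
\end{definition}

\begin{assumption}\label{ass:network}
The parameters are $\theta=(W,\vartheta)\in\R^{n\times d}\times\R^{n'}$, and $\cN_\theta(x)=\Phi(Wx,\vartheta)$ with $\Phi\in C^\infty$. For every $\theta$, the function $\cN_\theta$ belongs to $\mathfrak N$ or is a sine network.
\end{assumption}

The first sentence says that the input enters through a linear map all of whose entries are trained. The assumption covers every feedforward or residual network with the activations in (a), with any width, depth and scaling. In particular, it covers the two-layer tanh networks and the residual tanh networks of \cite{neri}. By (b), a first layer of tanh units may be followed by an arbitrary analytic architecture. The assumption does not cover frozen input features, or products and normalizations of unbounded units. We write $|\cdot|$ for the Euclidean and Frobenius norms.

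As in \cite{neri,constrained}, the trial function has one of the forms
\begin{equation}\label{eq:ansatz}
u_\theta=\cN_\theta,\qquad u_\theta=\hat g+w\,\cN_\theta,\qquad u_\theta=\psi+\cN_\theta^2 .
\end{equation}
The first is used with natural or penalized constraints. The second enforces a Dirichlet condition, and the third enforces an obstacle constraint.

\section{Nonexistence of accurate stationary points}
\label{sec:nonexistence}

\subsection{Rotating flows and a torque identity}

Let $d\ge2$. Define the skew-symmetric matrix $B$ by $Bx=(-x_2,x_1,0,\dots,0)$, and put
\[
R_s:=e^{sB},\qquad \dphi:=Bx\cdot\nabla=x_1\partial_2-x_2\partial_1 .
\]
A function or set is called \emph{invariant} if it is unchanged by all rotations $R_s$.

\begin{assumption}\label{ass:rotation}
The bounded Lipschitz domain $\Omega\subset\R^d$ is invariant, $V=H^1(\Omega)$, and
\begin{equation}\label{eq:operator}
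\langle\cA(u)-f,v\rangle=\langle DE(u),v\rangle+\int_\Omega\beta\,(\dphi u)\,v\,\mathrm dx .
\end{equation}
Here $E\in C^1(V)$ has a locally Lipschitz derivative and satisfies $E(u\circ R_s)=E(u)$ for all $u$ and $s$. The function $\beta\in L^\infty(\Omega)$ does not change sign and is nonzero on a set of positive measure. The functions $\hat g,w,\psi\in C^\infty(\overline\Omega)$ in \eqref{eq:ansatz} are invariant, and $w>0$ in $\Omega$.
\end{assumption}

The functional $E$ may contain variable coefficients, nonlinear terms, sources, and boundary or obstacle penalties. The drift may be arbitrarily weak and confined to an arbitrarily thin ring. If $\beta$ is invariant, the drift term is skew-symmetric. In that case $\cA$ satisfies Assumption~\ref{ass:monotone} whenever $DE$ does. The solution $u^*$ is then the minimizer of $E$, which is invariant by uniqueness. So the drift does not even change the solution.

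For $\theta=(W,\vartheta)$, put $Z\theta:=(WB,0)$.

\begin{lemma}\label{lem:torque}
Under Assumptions~\ref{ass:network} and~\ref{ass:rotation}, each trial function in \eqref{eq:ansatz} satisfies
\begin{equation}\label{eq:torque}
F_\lambda(\theta)\cdot Z\theta=\int_\Omega\beta\,|\dphi u_\theta|^2\,\mathrm dx
\qquad\text{for all }\theta\text{ and all }\lambda\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta_s:=(WR_s,\vartheta)$. Then $\cN_{\theta_s}=\cN_\theta\circ R_s$, and hence $u_{\theta_s}=u_\theta\circ R_s$. The map $\theta\mapsto u_\theta\in V$ is smooth. Differentiation at $s=0$ gives
\[
D_\theta u_\theta[Z\theta]=\dphi u_\theta .
\]
Since $E(u_{\theta_s})$ does not depend on $s$, we have $\langle DE(u_\theta),\dphi u_\theta\rangle=0$. Moreover, $\theta\cdot Z\theta=\operatorname{tr}(W^{\mathsf T}WB)=0$. Substituting these facts in \eqref{eq:F} and \eqref{eq:operator} proves \eqref{eq:torque}.
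\end{proof}

\subsection{Rigidity of finite networks}

Networks approximate invariant functions arbitrarily well. The next lemma shows that they never represent one exactly, except in the trivial way. It is related in spirit to the use of analytic continuation for identifying tanh networks \cite{fefferman}, but it requires no genericity of the weights.

\begin{lemma}\label{lem:rigid}
Let $\cN$ belong to $\mathfrak N$ or be a sine network. If $\dphi\cN$ vanishes on a set of positive measure, then $\cN$ does not depend on $x_1$ and $x_2$.
\end{lemma}

\begin{proof}
The function $\cN$ is real analytic, so $\dphi\cN=0$ on $\R^d$. Both classes are preserved when $x_3,\dots,x_d$ are fixed. We may therefore assume $d=2$, and we must show that $\cN$ is constant.

If $\cN$ is a sine network, it is a smooth periodic function of $Wx+b$. Its Fourier series converges absolutely, so $\cN$ is the Fourier transform of a finite atomic measure on $\R^2$. This measure is rotation invariant because $\cN$ is. An atom away from the origin would produce infinitely many atoms of equal mass. Hence $\cN$ is constant.

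Now let $\cN\in\mathfrak N$. By a \emph{sector} we mean a nonempty open convex cone in $\R^2$. Call a function $g$ \emph{small} on a sector $C$ if, for all sufficiently large $x\in C$,
\begin{equation}\label{eq:small}
g(x)=H\bigl(y_1(x),\dots,y_n(x)\bigr),\qquad y_i=p_i\,e^{-\ell_i}.
\end{equation}
Here $H$ is analytic near $0$ with $H(0)=0$, the $p_i$ are polynomials, and the $\ell_i$ are linear forms with $\ell_i(x)\ge c|x|$ on $C$ for some $c>0$. An analytic function of finitely many small functions is small, provided that it vanishes at the origin.

\emph{Step 1: every sector contains a sector on which $\cN$ is the sum of an affine function and a small function.} We use induction over Definition~\ref{def:class}. The property holds for affine functions, and it passes to linear combinations by shrinking the sector repeatedly. In rule (b), boundedness forces the affine part of each $\cN_i$ to be a constant $c_i$. Then $\Psi(\cN_1,\dots,\cN_n)-\Psi(c_1,\dots,c_n)$ is small.

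In rule (a), write $\cN=\ell+c_0+g$ with $\ell$ linear and $g$ small. If $\ell=0$, the preceding argument applies. Otherwise, shrink the sector so that $\pm\ell(x)\ge c|x|$ on it, for one choice of sign. For large $\pm z$, each of the four activations has the form
\[
\sigma(z)=\alpha_\pm z+\alpha'_\pm+H_\pm\bigl(e^{\mp z},\,ze^{\mp z}\bigr),
\]
where $H_\pm$ is analytic near $0$ and $H_\pm(0)=0$. The functions
\[
e^{\mp\cN}=e^{\mp\ell}e^{\mp(c_0+g)},\qquad
\cN e^{\mp\cN}=\bigl((\ell+c_0)e^{\mp\ell}+g\,e^{\mp\ell}\bigr)e^{\mp(c_0+g)}
\]
are small. Hence $\sigma\circ\cN$ has the required form.

\emph{Step 2: expansion at infinity.} Fix a sector $C$ as in Step 1 and expand the function $H$ of \eqref{eq:small} in its power series. Let $\Lambda$ be the set of linear forms $\sum_i\alpha_i\ell_i$ with $\alpha\in\mathbb N_0^n$. Each $\ell\in\Lambda$ arises from only finitely many $\alpha$, because all $\ell_i$ are positive on $C$. Collecting terms in the absolutely convergent series gives, for large $x\in C$,
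\[
\cN=\sum_{\ell\in\Lambda}P_\ell\,e^{-\ell},
\]
where the $P_\ell$ are polynomials and $P_0$ is affine. We have
\[
\dphi(P_\ell e^{-\ell})=Q_\ell e^{-\ell},\qquad Q_\ell:=\dphi P_\ell-P_\ell\,\dphi\ell .
\]
If $\ell\ne0$, then $\dphi\ell$ is a nonzero linear form, while $\dphi$ does not raise the degree of $P_\ell$. Thus $Q_\ell=0$ implies $P_\ell=0$. Also, $Q_0=0$ implies that $P_0$ is constant. If all $Q_\ell$ vanish, then $\cN$ is constant on an open set, and hence everywhere.

Suppose that some $Q_\ell$ is nonzero. Avoiding countably many lines, choose a unit vector $v\in C$ such that the numbers $\ell(v)$, $\ell\in\Lambda$, are distinct and no nonzero $Q_\ell$ vanishes identically on $\R v$. Only finitely many of these numbers lie below any given bound. Let $\ell_*$ minimize $\ell(v)$ among the forms with $Q_\ell\ne0$.

Along $x=tv$, both $y_i$ and $\dphi y_i$ are $O(e^{-ct/2})$ as $t\to\infty$. The Taylor remainder of $H$ after degree $k$ therefore contributes $O(e^{-(k+1)ct/2})$ to $\dphi\cN$. Choose $k$ with $(k+1)c/2>\ell_*(v)$. The Taylor polynomial of degree $k$ has finitely many terms, and it includes all terms with $\ell(v)\le\ell_*(v)$. It follows that
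\[
\dphi\cN(tv)=Q_{\ell_*}(tv)\,e^{-t\ell_*(v)}\bigl(1+o(1)\bigr).
\]
This is nonzero for large $t$, which is a contradiction.
\end{proof}

\subsection{The main theorem}

Call $\theta$ \emph{trivial} if $\cN_\theta$ does not depend on $x_1$ and $x_2$. For $d=2$, this means that $\cN_\theta$ is constant.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:network} and~\ref{ass:rotation} hold. For each trial function in \eqref{eq:ansatz} and each $\lambda\ge0$, every stationary point is trivial. More precisely, $F_\lambda(\theta)\cdot Z\theta\ne0$ whenever $\theta$ is not trivial.
\end{theorem}

\begin{proof}
Suppose $F_\lambda(\theta)\cdot Z\theta=0$. By \eqref{eq:torque}, $\dphi u_\theta=0$ almost everywhere on $\{\beta\ne0\}$. For the three forms in \eqref{eq:ansatz}, $\dphi u_\theta$ equals $\dphi\cN_\theta$, $w\,\dphi\cN_\theta$ and $2\cN_\theta\dphi\cN_\theta$, respectively. Hence $\cN_\theta$ or $\dphi\cN_\theta$ vanishes on a set of positive measure. In the first case, $\cN_\theta=0$ by analyticity. In the second, Lemma~\ref{lem:rigid} applies.
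\end{proof}

As a model problem, let $\Omega$ be the unit disc and consider
\begin{equation}\label{eq:model}
-\Delta u+\beta\,\dphi u=1\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
with a constant $\beta$. Impose the boundary condition by the penalty method of \cite{neri}, with parameter $\kappa>0$. This gives \eqref{eq:operator} with
\[
E(u)=\frac12\|u\|_E^2-\int_\Omega u\,\mathrm dx,\qquad
\|u\|_E^2:=\int_\Omega|\nabla u|^2\,\mathrm dx+\kappa\int_{\partial\Omega}u^2\,\mathrm ds .
\]
Assumption~\ref{ass:monotone} holds, and the penalized solution is $u^*=\frac14(1-|x|^2)+\frac1{2\kappa}$.

\begin{corollary}\label{cor:model}
Consider the penalized problem \eqref{eq:model} with $\beta\ne0$, and let $u_\theta=\cN_\theta$ satisfy Assumption~\ref{ass:network}. For every $\lambda\ge0$, every stationary point satisfies
\[
\|\nabla(u_\theta-u^*)\|_{L^2(\Omega)}=\|\nabla u^*\|_{L^2(\Omega)} .
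\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $u_\theta$ is constant.
\end{proof}

For $\beta=0$, the same problem has arbitrarily accurate stationary points, by \eqref{eq:cea} and universal approximation. An arbitrarily weak drift removes all of them.

Hard constraints do not remove the obstruction. Under the hypotheses of Theorem~\ref{thm:main} with $d=2$, a stationary function has the form $\hat g+cw$ or $\psi+c^2$ with $c\in\R$. In particular, for the squared-network treatment of the obstacle problem, the contact set at a stationary point is either empty or all of $\Omega$.

\section{Consequences for training}
\label{sec:training}

We now consider iterations $\theta_{k+1}=\theta_k-\eta_kd_k$ with deterministic step sizes $\eta_k>0$ such that $\sum_k\eta_k=\infty$. We also consider the flow
\begin{equation}\label{eq:flow}
\dot\theta_t=-F_\lambda(\theta_t),\qquad t\ge0 .
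\end{equation}
Let $w_{ij}$ denote the entries of $W$.

\begin{theorem}\label{thm:training}
Suppose the hypotheses of Theorem~\ref{thm:main} hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Let $d_k$ be computed from the values $F_\lambda(\theta_j)$ by gradient descent, the heavy-ball method or Adam \cite{adam}, with fixed momentum parameters in $[0,1)$ and, for Adam, a positive denominator offset. If $\theta_k$ converges, its limit is trivial.
\item The same holds almost surely for $d_k=F_\lambda(\theta_k)+\xi_k$, provided that $\sum_k\eta_k^2<\infty$ and the $\xi_k$ are martingale differences whose conditional second moments are bounded by a locally bounded function of $\theta_k$.
\item Every solution of \eqref{eq:flow} satisfies
\begin{equation}\label{eq:area}
\sum_i\bigl(w_{i1}\dot w_{i2}-w_{i2}\dot w_{i1}\bigr)=\int_\Omega\beta\,|\dphi u_{\theta_t}|^2\,\mathrm dx .
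\end{equation}
If $\theta_t$ is bounded and has no trivial limit point, then $\liminf_{t\to\infty}|\dot W_t|>0$.
\item If $\theta_t$ is bounded and $u_{\theta_t}$ converges in $V$, then the limit equals $u_\theta$ for a trivial $\theta$. For $u_\theta=\sum_ia_i\tanh(w_i\cdot x+b_i)$ and $\lambda>0$, the boundedness assumption can be dropped.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\theta_k\to\bar\theta$ and $\bar F:=F_\lambda(\bar\theta)$. For gradient descent and the heavy-ball method, $d_k$ converges to a positive multiple of $\bar F$. For Adam with offset $\epsilon$, its $i$th component converges to $\bar F_i/(|\bar F_i|+\epsilon)$. Since $\sum_k\eta_kd_k$ converges and $\sum_k\eta_k=\infty$, the limit of $d_k$ is zero. Thus $\bar F=0$, and Theorem~\ref{thm:main} applies.

(ii) Stop the martingale $\sum_k\eta_k\xi_k$ when $\theta_k$ leaves a ball of integer radius. Each stopped martingale is bounded in $L^2$ and converges almost surely. Hence $\sum_k\eta_kF_\lambda(\theta_k)$ converges almost surely on the event that $\theta_k$ converges. We conclude as in (i).

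(iii) The left-hand side of \eqref{eq:area} equals $-\dot\theta_t\cdot Z\theta_t$, so the identity follows from \eqref{eq:torque}. The right-hand side is a continuous function of $\theta_t$. By Theorem~\ref{thm:main}, it has no zero on the compact limit set, so its modulus is bounded below for large $t$. The left-hand side is at most $|W_t||\dot W_t|$ in modulus.

(iv) Let $\bar u$ be the limit. The limit set of $\theta_t$ is compact and invariant under the flow in both time directions, and $u_\theta=\bar u$ on it. Let $\theta$ minimize the norm on this set. Along the trajectory through $\theta$, we have $D_\theta u_\theta[\dot\theta]=0$, and $\theta\cdot\dot\theta=0$ at that point. Therefore
\[
-|F_\lambda(\theta)|^2=F_\lambda(\theta)\cdot\dot\theta
=\langle\cA(\bar u)-f,D_\theta u_\theta[\dot\theta]\rangle+\lambda\,\theta\cdot\dot\theta=0,
\]
and $\theta$ is trivial.

For the two-layer network, convergence of $u_{\theta_t}$ implies that $r_t:=\cA(u_{\theta_t})-f$ is bounded in $V^*$. The identity $\frac12\frac{d}{dt}|a|^2=-\langle r_t,u_{\theta_t}\rangle-\lambda|a|^2$ then shows that $a$ is bounded. Since $\|\tanh''(w\cdot x+b)\|_{L^2(\Omega)}^2\le C/|w|$, the derivatives of $\tanh(w\cdot x+b)$ with respect to $(w,b)$ have $H^1$-norm at most $C(1+|w|^{1/2})$. Hence
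\[
|\dot w_i+\lambda w_i|+|\dot b_i+\lambda b_i|\le C\bigl(1+|w_i|^{1/2}\bigr),
\]
so $w_i$ and $b_i$ are bounded as well.
\end{proof}

For a fixed network, the obstruction survives small perturbations. Let $K$ be a compact set of nontrivial parameters. Then $|F_\lambda|$ has a positive minimum on $K$. Any change of the data or of the quadrature that alters $F_\lambda$ on $K$ by less than this minimum leaves $K$ free of stationary points.

The next result shows that the perpetual motion in (iii) does occur, and that it is compatible with a small error.

\begin{proposition}\label{prop:rotating}
Consider the penalized problem \eqref{eq:model}, and let $0<\varepsilon<\|\nabla u^*\|_{L^2(\Omega)}$. There are a two-layer tanh network, numbers $\lambda,\beta_0>0$, and a nonempty open set $U$ of parameters with the following property. If $0<|\beta|<\beta_0$, every solution of \eqref{eq:flow} that starts in $U$ satisfies $\|u_{\theta_t}-u^*\|_E<\varepsilon$ for all $t\ge0$, but neither $\theta_t$ nor $u_{\theta_t}$ converges.
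\end{proposition}

\begin{proof}
Put $\mathcal E(\theta):=\frac12\|u_\theta-u^*\|_E^2+\frac\lambda2|\theta|^2$. Two-layer tanh networks are dense in $H^1(\Omega)$ \cite{hornik}, so we can choose the width and $\lambda>0$ such that $\min\mathcal E<\varepsilon^2/2$. The function $\mathcal E$ is smooth and coercive. By Sard's theorem, it has a regular value $c\in(\min\mathcal E,\varepsilon^2/2)$.

On the compact set $\{\mathcal E=c\}$, we have $F_\lambda=\nabla\mathcal E+O(|\beta|)$. Hence $\nabla\mathcal E\cdot F_\lambda>0$ there for small $|\beta|$, and the bounded set $U:=\{\mathcal E<c\}$ is forward invariant. Its closure contains no trivial parameter, because $\varepsilon<\|\nabla u^*\|_{L^2(\Omega)}$ and every constant has error at least $\|\nabla u^*\|_{L^2(\Omega)}$. Theorem~\ref{thm:training}(iv) shows that $u_{\theta_t}$ does not converge. Consequently, $\theta_t$ does not converge either.
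\end{proof}

\section{An open set of problems without symmetry}
\label{sec:open}

The neighborhood of perturbed problems obtained above depends on the network. For a particular two-layer architecture, we now give an open set of problems on which the obstruction holds for all widths at once.

Let $\mathbb T=\R/\pi\mathbb Z$ and $V=H^1(\mathbb T)$. Consider
\begin{equation}\label{eq:periodic}
\cA u=-(au')'+bu'+cu=f,
\end{equation}
where $a,b,c,f\in C^\infty(\mathbb T)$, $a>0$, and $\cA$ satisfies Assumption~\ref{ass:monotone}. We use the bias-free network
\begin{equation}\label{eq:circle-net}
u_\theta(x)=\sum_{i=1}^m\alpha_i\,\bigl|w_i\cdot(\cos x,\sin x)\bigr|^3,\qquad \alpha_i\in\R,\quad w_i\in\R^2,
\end{equation}
with all parameters trained. Set
\[
\phi(x):=|\sin x|^3,\qquad \cL:=(\partial^2+1)(\partial^2+9).
\]
The operator $\cL$ multiplies $e^{2ikx}$ by $(4k^2-1)(4k^2-9)\ne0$. It is therefore an isomorphism from $H^{s+4}(\mathbb T)$ onto $H^s(\mathbb T)$ for every $s$. It annihilates $\sin^3x$, and $\phi'''$ jumps by $12$ at $0$, so $\cL\phi=12\,\delta_0$. In particular, no Fourier coefficient of $\phi$ vanishes, and the networks \eqref{eq:circle-net} are dense in $V$.

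\begin{theorem}\label{thm:open}
Suppose that
\begin{equation}\label{eq:open}
\int_0^\pi\frac{b}{a}\,\mathrm dx\ne0\qquad\text{and}\qquad \cL u^*\text{ has no zero on }\mathbb T .
\end{equation}
Then there is an $\varepsilon_0>0$, independent of $m$, such that every solution of the neural Galerkin equation \eqref{eq:galerkin} for the network \eqref{eq:circle-net} satisfies $\|u_\theta-u^*\|_{L^2}\ge\varepsilon_0$.
\end{theorem}

The hypotheses define an open set of data $(a,b,c,f)$ in the $C^\infty$ topology. It contains every problem with $a=c=1$, constant $b\ne0$, and $u^*=1+t\cos2x$ with $|t|<3/5$.

\begin{proof}
Below, $C$ depends only on the data. Let $\theta$ solve \eqref{eq:galerkin}, and put $e:=u_\theta-u^*\in H^3(\mathbb T)$ and $h:=\cL u^*$. Discard the neurons with $\alpha_iw_i=0$. Each remaining neuron is a nonzero multiple of $\phi_i:=\phi(\cdot-\xi_i)$ for some center $\xi_i\in\mathbb T$. Varying $\alpha_i$ and the direction of $w_i$ gives
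\begin{equation}\label{eq:orth}
\langle\cA e,\phi_i\rangle=\langle\cA e,\phi_i'\rangle=0 .
\end{equation}
The measure $\cL u_\theta$ is supported on the centers, whereas $h$ is a nonzero smooth function. Hence $e\ne0$.

\emph{Step 1: a test function adapted to $u^*$.} Let $\bar b\ne0$ be the mean of $b/a$ over $\mathbb T$. Choose a smooth function $p>0$ on $\mathbb T$ with
\begin{equation}\label{eq:p}
\frac72\,\frac{p'}{p}=\frac ba-\bar b-\frac{h'}{h}-\frac{a'}{2a}.
\end{equation}
This is possible because $h$ has no zero and the right-hand side has mean zero. Define
\[
X\mu:=p\,\mu'-p\,\frac{h'}{h}\,\mu,\qquad Y:=\cL^{-1}X\cL .
\]
Since $Xh=0$, we have $Yu^*=0$. The distribution $X\cL u_\theta$ is a linear combination of the $\delta_{\xi_i}$ and $\delta_{\xi_i}'$. Thus $Ye=Yu_\theta$ lies in the span of the $\phi_i$ and $\phi_i'$, and \eqref{eq:orth} yields
\begin{equation}\label{eq:virial}
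\langle\cA e,Ye\rangle=0 .
\end{equation}

\emph{Step 2: the commutator estimate.} Put $q:=4p'+ph'/h$. The differential operators $X\cL$ and $\cL(p\partial-q)$ have the same terms of orders five and four, namely $p\partial^5-p(h'/h)\partial^4$. Their difference has order at most three. Hence
\[
Y=p\partial-q+S,\qquad S:L^2(\mathbb T)\to H^1(\mathbb T)\ \text{bounded}.
\]
Using $\int ap\,e'e''=-\frac12\int(ap)'|e'|^2$, we obtain
\[
\langle\cA e,Ye\rangle=\int_{\mathbb T}\Bigl(-\tfrac12(ap)'+ap'-aq+bp\Bigr)|e'|^2\,\mathrm dx+\mathcal R,
\qquad|\mathcal R|\le C\|e\|_{H^1}\|e\|_{L^2}.
\]
By \eqref{eq:p}, the coefficient in parentheses equals
\[
ap\Bigl(-\frac72\frac{p'}p-\frac{h'}h-\frac{a'}{2a}+\frac ba\Bigr)=\bar b\,ap .
\]
It has a fixed sign and is bounded away from zero. So \eqref{eq:virial} gives $\|e'\|_{L^2}^2\le C\|e\|_{H^1}\|e\|_{L^2}$, and therefore
\begin{equation}\label{eq:lowfreq}
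\|e\|_{H^1}\le C\|e\|_{L^2}.
\end{equation}

\emph{Step 3: the centers leave a gap.} Suppose there is at least one center, and let $\delta$ be the largest distance between consecutive centers. Set $J:=\cL^{-1}\cA e$. By \eqref{eq:orth}, $12J(\xi_i)=\langle\cA e,\phi_i\rangle=0$. Poincar\'e's inequality between consecutive centers gives $\|J\|_{L^2}\le\delta\|J'\|_{L^2}$. The $H^2$-regularity of the adjoint problem implies $\|e\|_{L^2}\le C\|\cA e\|_{H^{-2}}$. By interpolation,
\[
\|e\|_{L^2}\le C\|J\|_{H^2}\le C\|J\|_{L^2}^{1/3}\|J\|_{H^3}^{2/3}\le C\delta^{1/3}\|J\|_{H^3}\le C\delta^{1/3}\|e\|_{H^1}.
\]
Together with \eqref{eq:lowfreq} and $e\ne0$, this gives $\delta\ge\delta_0$ for some $\delta_0\in(0,\pi)$ depending only on the data. Hence some open arc of length $\delta_0$ contains no center. This is also true if there are no centers.

Let $\chi$ be a translate, supported in this arc, of a fixed nonzero smooth function $\chi_0\ge0$. On the arc, $\cL e=-h$. Thus $\int e\,\cL\chi=-\int h\chi$, and
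\[
\|e\|_{L^2}\ge\frac{\min|h|\;\|\chi_0\|_{L^1}}{\|\cL\chi_0\|_{L^2}}=:\varepsilon_0 .\qedhere
\]
\end{proof}

\section{Temporal-difference learning}
\label{sec:td}

On-policy TD learning is NeRI for a nonlocal operator. With linear features, it has a unique fixed point in function space, and this fixed point is quasi-optimal \cite{tsitsiklis}. We show that this fails for neural networks of every size.

Let the state space $\Omega$ be the unit disc. At each step, with probability $1/2$, the state is rotated counterclockwise by an exponentially distributed angle of mean one. Otherwise, it is resampled uniformly from $\Omega$. The chain is uniformly ergodic, its invariant law is uniform, and its transition operator is
\[
Pu(x)=\frac12\int_0^\infty e^{-s}u(R_sx)\,\mathrm ds+\frac1{2\pi}\int_\Omega u\,\mathrm dy .
\]
Take the reward $f(x)=|x|^2$ and any discount factor $\varrho\in(0,1)$. The operator $\cA=I-\varrho P$ satisfies Assumption~\ref{ass:monotone} on $V=L^2(\Omega)$. The value function is $u^*=(1-\varrho/2)^{-1}|x|^2+\text{const}$. Up to a positive factor, the mean TD(0) update for $u_\theta=\cN_\theta$ is $-F_0(\theta)$, where
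\begin{equation}\label{eq:td}
F_\lambda(\theta)=\int_\Omega\bigl(u_\theta-f-\varrho Pu_\theta\bigr)\nabla_\theta u_\theta\,\mathrm dx+\lambda\theta .
\end{equation}

Here we can also admit \emph{ReLU networks}. These are functions $\Phi(Wx,\vartheta)$ built from finitely many affine maps and ReLU units, with all entries of $W$ trained. For them, $\nabla_\theta u_\theta$ is computed by backpropagation, with any fixed value assigned to the derivative of ReLU at zero. Such a function is affine on each component of the complement of finitely many lines. The number of lines is bounded in terms of the architecture, and it is at most the width if there is one hidden layer.

\begin{theorem}\label{thm:td}
Let $\varrho\in(0,1)$ and $\lambda\ge0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For every ReLU network and every network satisfying Assumption~\ref{ass:network}, each zero of \eqref{eq:td} represents a constant function.
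\item There are absolute constants $c,\varepsilon_0>0$ with the following property. If a ReLU network $u_\theta$ is affine off $n\ge1$ lines and $\|u_\theta-u^*\|_{L^2}\le\varepsilon_0$, then
\[
|W|\,|F_\lambda(\theta)|\ge c\,\varrho\,n^{-4}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $u=u_\theta$. We first check that $\nabla_\theta u\cdot Z\theta=\dphi u$ almost everywhere. For smooth networks, this was shown in Lemma~\ref{lem:torque}. For a ReLU network, backpropagation gives $\nabla_Wu=\zeta(x)x^{\mathsf T}$, where $\zeta(x)$ is the formal gradient of $\Phi$ in its first argument. The formal spatial gradient $W^{\mathsf T}\zeta(x)$ equals $\nabla u(x)$ almost everywhere. This follows by induction over the units, because the gradient of a Lipschitz function vanishes almost everywhere on its zero set. Hence $\nabla_\theta u\cdot Z\theta=\zeta\cdot WBx=\dphi u$.

Decompose $u=\sum_{k\in\mathbb Z}u_k$ into angular Fourier modes, so that $u_k\circ R_s=e^{iks}u_k$. For $k\ne0$, we have $Pu_k=u_k/(2(1-ik))$. Both $u$ and $f$ are orthogonal to $\dphi u$, and $\theta\cdot Z\theta=0$. Therefore
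\[
F_\lambda(\theta)\cdot Z\theta=-\varrho\,(Pu,\dphi u)_{L^2}
=-\frac\varrho2\sum_{k\ne0}\frac{k^2}{1+k^2}\|u_k\|_{L^2}^2 .
\]
With $v:=u-u_0$, it follows that
\begin{equation}\label{eq:td-torque}
|W|\,|F_\lambda(\theta)|\ge\frac\varrho4\|v\|_{L^2}^2 .
\end{equation}

(i) At a zero of $F_\lambda$, we get $v=0$, so $\dphi u=0$ in $\Omega$. Under Assumption~\ref{ass:network}, Lemma~\ref{lem:rigid} applies. For a ReLU network, the gradient $g$ on any affine piece satisfies $g\cdot Bx=0$ on an open set. Thus $g=0$, and $u$ is constant on $\Omega$ by continuity.

(ii) Put $\tau:=1/(2n)$ and $q:=\sqrt{1+\tau^2}$. Regard $u_0$ as a function of the radius, and let $\omega(\rho)^2$ be the mean of $v^2$ on the circle of radius $\rho$. Fix $0<\rho\le1/q$. For $|x|=\rho$, the segment $S_x:=\{x+sBx:|s|\le\tau\}$ lies in the annulus $\rho\le|y|\le q\rho$, within polar angle $\tau$ of $x$.

A line meets this annulus in at most two segments of length at most $\tau\rho$. Each of them subtends an angle at most $\tau$. Hence the polar angles of the points $x$ for which $S_x$ meets one of the $n$ lines form a set of measure at most $6n\tau<\pi$. For all other angles, $u$ is affine on $S_x$, and so
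\[
2\bigl(u_0(q\rho)-u_0(\rho)\bigr)=2v(x)-v(x+\tau Bx)-v(x-\tau Bx).
\]
Taking the $L^2$-norm over these angles, which cover at least half of the circle, gives
\[
|u_0(q\rho)-u_0(\rho)|\le\sqrt2\,\bigl(\omega(\rho)+\omega(q\rho)\bigr).
\]
Let $k$ be the least integer with $Q:=q^k\ge\sqrt2$. Then $k\le4n^2$ and $Q<2$. Sum the last inequality over the radii $q^j|x|$, $0\le j<k$, and take the $L^2$-norm over the disc $D=\{|x|<1/2\}$. This yields
\[
\|u_0(Q\,\cdot)-u_0\|_{L^2(D)}\le2\sqrt2\,k\,\|v\|_{L^2(\Omega)}\le8\sqrt2\,n^2\|v\|_{L^2(\Omega)} .
\]

On the other hand, $u^*(Qx)-u^*(x)\ge|x|^2$. Let $c_1$ be the $L^2(D)$-norm of $|x|^2$, and put $\varepsilon_0:=c_1/4$. Since $u^*$ is invariant, $\|u_0-u^*\|_{L^2}\le\|u-u^*\|_{L^2}\le\varepsilon_0$. Hence $\|u_0(Q\,\cdot)-u_0\|_{L^2(D)}\ge c_1/2$. Thus $\|v\|_{L^2}\ge c_1/(16\sqrt2\,n^2)$, and \eqref{eq:td-torque} completes the proof.
\end{proof}

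\section{Conclusion}
\label{sec:conclusion}

We have shown that the Galerkin equation underlying NeRI can lose all of its accurate solutions when the features are trained. For rotating convection--diffusion problems, this happens for tanh-type networks of every width and depth and for every nonzero drift. Weight decay and invariant hard constraints do not prevent it. For a bias-free two-layer network on the circle, it happens on an open set of problems. For TD learning, it happens for ReLU networks as well.

Consequently, a theory of NeRI for finite networks that covers all strongly monotone Lipschitz operators cannot assert convergence to an accurate stationary point. It must either change the stationarity condition, restrict the architecture, or bound the error along trajectories that keep moving. Proposition~\ref{prop:rotating} shows that the last outcome is possible for weak drift.

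Several questions remain. We do not know whether the error stays small for all time from a standard random initialization, or whether Theorem~\ref{thm:open} has an analogue for networks with biases in higher dimensions. Without weight decay, our results also leave open that the functions converge while the parameters escape to infinity. Finally, architectures that represent $x_1^2+x_2^2$ exactly evade Lemma~\ref{lem:rigid}, and it is open whether some such architecture satisfies a C\'ea lemma for all strongly monotone operators.

\end{document}
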